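# Selection consistency of pseudo-Huber spike-and-slab posteriors under arbitrary errors: optimal rates and a transition at Cauchy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Khare and Michailidis proved strong selection consistency for the generalized posterior that combines the scaled pseudo-Huber (SPH) loss with a spike-and-slab prior. Their theorem requires a fixed true model, stationary mixing errors, a diverging loss parameter and a cap on the model size. We prove consistency with up to order $n/\log(np)$ active predictors and signals of order $\sqrt{\log(np)/n}$. The predictors may be serially dependent. The errors may form any sequence, independent of the predictors, with a fixed fraction of bounded entries.

We then determine when the cap can be removed. For Gaussian predictors with bounded spectrum and $p\ge n^{1+\delta}$, the prior penalty that the uncapped posterior needs is identified, up to constant factors and for every error sequence, by an explicit functional of the errors. For Cauchy or lighter tails no cap is needed. For tail index $\nu<1$, the smallest squared signal that the uncapped posterior can select under any inclusion probability has exact order $\log p/(n\log n)^{\nu}$, while the capped posterior still attains $\log p/n$. These results also hold when the loss parameter is learned through a truncated gamma prior. Under a ridge prior we obtain the rate $\sqrt{p/n}$ for $p\le cn$, with no moment condition.

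## 1 Introduction

Responses recorded over time often contain gross errors, and neither the errors nor the predictors can safely be treated as independent across observations. When many predictors are available, one also wants to know which of them matter. We study this question in the linear model
$$
y_i=x_i^T\beta_0+\epsilon_i,\qquad 1\le i\le n, \tag{1}
$$
where $x_i\in\mathbb R^p$ and the error sequence is independent of the predictor sequence. Let $S_0$ be the support of $\beta_0$, $s=|S_0|$ and $\beta_{\min}=\min_{j\in S_0}|\beta_{0j}|$.

We first recall earlier work. Penalized robust $M$-estimators are analyzed by Fan, Li and Wang (2017) and Loh (2017) for independent data, and by Halder and Michailidis (2022) for time series. D'Orsi et al. (2021a, 2021b) showed that Huber estimators remain accurate when only a fraction of the errors is bounded. On the Bayesian side, selection consistency under a Gaussian likelihood was established by Narisetty and He (2014), Castillo et al. (2015) and, for dependent data, Ghosh et al. (2021).

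Chakraborty, Khare and Michailidis (2024), henceforth CKM, introduced the SPH loss
$$
\ell_\alpha(t)=\sqrt{1+\alpha^2}\,\big(\sqrt{\alpha^2+t^2}-\alpha\big) \tag{2}
$$
and used it in the generalized Bayesian update of Bissiri et al. (2016). Their Theorem 3 states that the spike-and-slab posterior probability of $S_0$ tends to one. The true model is held fixed there, and $\alpha$ is a non-random sequence tending to infinity. The posterior is also restricted to models of size at most $n/(\log\max(n,p))^{1+\delta}$. The sampler that CKM propose has no such restriction, and it learns $\alpha$ from the data.

The *first contribution* of this paper is a selection theorem at the optimal signal strength, with sample size linear in $s$ (Theorem 2). It needs no stationarity, mixing, symmetry or moments of the errors. The predictors may be non-Gaussian, non-stationary or of long memory. The proof uses no Laplace approximation. It rests on the fact that the relevant posterior expectations are, up to a small prior bias, odd Lipschitz functions of the design matrix.

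The *second contribution* is a condition for removing the cap that is necessary and sufficient up to constants (Theorem 3). The SPH loss has bounded influence, but a large model can still lower it greatly by fitting the outliers. We find the exact order of the prior penalty that prevents this. The usual penalty of order $\log p$ suffices for Cauchy and lighter tails, and fails for every heavier power tail (Corollary 1). We also show that order $n/\log p$ is the largest cap that works for all errors.

Section 2 describes the working model. Section 3 states the results, including a sharper theorem for the ridge prior and the extension to a learned $\alpha$. All proofs are in the Supplement.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms. The matrix $X$ has rows $x_i^T$ and columns $X_j$. The space of vectors supported on $S$ is $\mathbb R^S$, and a vector is $k$-sparse if it has at most $k$ non-zero entries. The score $\psi_\alpha=\ell_\alpha'$ acts on vectors coordinatewise.

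## 2 The SPH based working model

For a prior $\pi$, the generalized posterior is
$$
\Pi(d\beta\mid y)\propto\exp\Big\{-\sum_{i=1}^n\ell_\alpha(y_i-x_i^T\beta)\Big\}\,\pi(d\beta).
$$

### 2.1 Prior distributions for $\beta$ and $\alpha$

*(1) Ridge prior.* Here $\beta\sim\mathcal N(0,\rho^{-1}I_p)$.

*(2) Spike-and-slab prior.* A model $S$ is drawn with probability proportional to $w_{|S|}\mathbb 1\{|S|\le K\}$. Given $S$, the coefficients in $S$ are independent $\mathcal N(0,\rho^{-1})$ and the others are zero. We call $K$ the *cap*; the uncapped prior has $K=p$. For a *penalty* $\lambda>0$, the weights satisfy
$$
e^{-2\lambda}\le w_{k+1}/w_k\le e^{-\lambda},\qquad 0\le k<p. \tag{3}
$$
Independent Bernoulli$(q)$ indicators with $q<1/2$ satisfy (3) with $\lambda=\log\{(1-q)/q\}$. The hierarchical prior $q\sim\mathrm{Beta}(1,pe^\lambda)$ satisfies it when $\lambda\ge\log(2p)$.

In Sections 3.1–3.3, $\alpha$ is non-random. In Section 3.4, $\alpha^2$ has a fixed gamma prior conditioned on $\alpha\ge\alpha_0$, for an arbitrarily small constant $\alpha_0$. As in CKM, the working likelihood is then $\prod_i f_\alpha(y_i-x_i^T\beta)$, with $f_\alpha=e^{-\ell_\alpha}/\int e^{-\ell_\alpha}$.

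## 3 Theoretical guarantees

The quantities $p,\beta_0,\alpha,\lambda,K$ and the errors may all vary with $n$. The following assumptions are used throughout.

• **Assumption A1** - $X$ and $-X$ have the same law. There is a constant $\kappa>0$ such that $E|x_i^Tu|\ge\kappa$ and $E(x_i^Tu)^2\le\kappa^{-2}$ for all $i$ and all unit vectors $u$. There is $\theta=\theta_n\ge1$ such that
$$
P\{F(X)-EF(X)>t\}\le e^{-t^2/(2\theta)},\qquad t>0,
$$
for every $F$ that is 1-Lipschitz in the Frobenius norm.

• **Assumption A2** - There are constants $b,\eta>0$ such that $I=\{i:|\epsilon_i|\le b\}$ has at least $\eta n$ elements.

• **Assumption A3** - $p\to\infty$, and $\alpha\ge\alpha_0$ for a constant $\alpha_0\in(0,1]$.

We treat the errors as non-random. Each conclusion is proved on an event whose probability tends to one uniformly over the error vectors allowed by the hypotheses. By conditioning, the results apply to random errors independent of $X$ whenever the hypotheses hold with probability tending to one.

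Some settings covered by these assumptions are as follows.

- Let $X$ be centered Gaussian, with $np\times np$ covariance matrix $\Theta$, and let the eigenvalues of each $\mathrm{Cov}(x_i)$ be bounded away from $0$ and $\infty$. Gaussian concentration gives A1 with $\theta=\max(1,\|\Theta\|_{\rm op})$.
- Summable autocovariance norms, as assumed by CKM, give a bounded $\theta$. Norms decaying like $h^{-d}$ at lag $h$, with $0<d<1$, give $\theta=O(n^{1-d})$.
- The symmetry and concentration in A1 hold for any odd $\sqrt\theta$-Lipschitz image of a standard Gaussian vector. Linear processes with centered uniform innovations are an example.
- A2 holds for every stationary ergodic error process.

When comparing with CKM we read their assumptions as their proofs do. The marginal error law does not vary with $n$, nor do the non-zero coefficients in the sparse case. Their error conditions then imply A2 by Chebyshev's inequality.

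Put
$$
v=1+\frac1n\sum_{i=1}^n\psi_\alpha(\epsilon_i)^2\ \le\ 2+\alpha^2 .
$$
This is bounded if either $\alpha$ or $n^{-1}\sum_i\epsilon_i^2$ is bounded. In each statement below, $c$ and $C$ are suitably small and large positive constants that depend only on the constants in the assumptions.

### 3.1 Consistency when $p$ is proportional to $n$

In this subsection $\rho$ may vary with $n$.

**Theorem 1** (*Posterior contraction with a ridge prior*). Suppose that A1–A3 hold, $\theta p\le cn$ and $\rho\|\beta_0\|\le c\alpha n$. Let
$$
r_n=C\Big(\sqrt{\theta vp/n}+\rho\|\beta_0\|/n\Big).
$$
With probability tending to one, the posterior mode lies within $r_n$ of $\beta_0$, and $\Pi(\|\beta-\beta_0\|>r_n\mid y)\le e^{-p}$.

*Remark.* This contains Theorems 1 and 2 of CKM, which give the rate $\alpha\sqrt{p/n}$ with $\alpha\to\infty$ and $p\log p=o(n)$. Their Assumption A5, which includes a finite first moment and a lower bound on the spectrum of $\Theta$, is not needed. For bounded $\theta v$ and $\rho\|\beta_0\|=O(\sqrt{np})$, the rate is the minimax rate $\sqrt{p/n}$.

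### 3.2 Selection consistency with a growing true model

From here on the prior is spike-and-slab. Put
$$
\bar\lambda=\lambda+\log n,\qquad K_*=\frac{c_*n}{\theta\log p},
$$
where the small constant $c_*$ is fixed in Section S.3.

• **Assumption B1** - $1\le s\le\min(K,K_*)$, $\|\beta_0\|^2\le n$, and $\rho$ is constant.

**Theorem 2** (*Strong selection consistency under arbitrary errors*). Suppose that A1–A3 and B1 hold, and that $\lambda\ge C\theta v\log p$.

(a) If $K\le K_*$ and $s\bar\lambda\le cn$, then $\Pi\big(\|\beta-\beta_0\|^2>Cs\bar\lambda/n\mid y\big)\xrightarrow{P}0$.

(b) If in addition $\beta_{\min}^2\ge C\bar\lambda/n$, then $\Pi(S=S_0\mid y)\xrightarrow{P}1$.

(c) For any cap, if $\beta_{\min}^2\le c\lambda/n$, then $\Pi(S=S_0\mid y)\xrightarrow{P}0$.

*Remark.* Theorem 3 of CKM is the special case of (b) with $s$ and $\beta_{\min}$ fixed, $\theta$ bounded, $\alpha\to\infty$ and $\lambda\sim\alpha^{2+\delta}\log p=o(n)$. Their cap is $o(K_*)$.

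*Remark.* Let $v$ be bounded, $p\ge n$ and $\lambda\asymp\theta\log p$. The conditions of (b) become
$$
n\gtrsim\theta s\log p,\qquad \beta_{\min}^2\gtrsim\theta\log p/n .
$$
No procedure can improve the order of the signal condition. For independent Gaussian observations, $\beta_{\min}^2\gtrsim\log(p-s)/n$ is necessary (Wainwright, 2009). Repeating each of $n/\theta$ such observations $\theta$ times shows that the factor $\theta$ is necessary as well.

### 3.3 Selection without a restriction on model size

For $T>0$ define
$$
G(T)=\frac1n\sum_{i=1}^n\min(|\epsilon_i|,T),\qquad
H(T)=\log\frac{eT}{G(T)}+\frac Tn,\qquad
\mathcal T_n=\sup_{T>0}\frac{G(T)}{H(T)}, \tag{4}
$$
with $\mathcal T_n=0$ if all errors vanish. Since $G(T)\le T$, we have $H\ge1$ and $\mathcal T_n\le\min(n,\,n^{-1}\sum_i|\epsilon_i|)$.

These quantities have a simple interpretation. Fitting the errors truncated at $T$ lowers the loss by about $nG(T)$, and it takes about $nH(T)/\log p$ spurious predictors. So $\mathcal T_n\log p$ is the largest gain per spurious predictor.

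• **Assumption C1** - The entries of $X$ are jointly Gaussian, and $\theta$ is constant.

• **Assumption C2** - For constants $\kappa_3,\delta,\bar\alpha>0$, we have $\Theta\succeq\kappa_3I_{np}$, $p\ge n^{1+\delta}$ and $\alpha\le\bar\alpha$.

Assumption C2 is used only for the negative results.

**Theorem 3** (*The penalty needed by the uncapped posterior*). Suppose that A1–A3, B1 and C1 hold.

(a) Let $K=p$ and $s\bar\lambda\le cn$. If
$$\lambda\ge C\alpha^2(1+\mathcal T_n)\log p,$$
then $\Pi(|S|>K_*\mid y)\xrightarrow{P}0$. Consequently the conclusion of Theorem 2(a) holds, and $\Pi(S=S_0\mid y)\xrightarrow{P}1$ whenever $\beta_{\min}^2\ge C\bar\lambda/n$.

(b) Let $K=p$ and assume C2. If
$$\lambda+\log p\le c\,\mathcal T_n\log p,$$
then $\Pi(|S|\le K_*\mid y)\xrightarrow{P}0$. In particular $\Pi(S=S_0\mid y)\xrightarrow{P}0$.

(c) Assume C2, and suppose that $|\epsilon_i|\ge n$ for at least $\eta'n$ indices, where $\eta'>0$ is constant. Then the conclusion of (b) holds for every cap $K\ge Cn/\log p$ and every $\lambda\le cn\log p$.

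Thus, for bounded $\alpha$, whenever $\mathcal T_n$ exceeds a constant, the smallest penalty that makes the uncapped posterior consistent has exact order $\mathcal T_n\log p$. Part (c) shows that the order of the cap in Theorem 2 cannot be increased.

Next we evaluate $\mathcal T_n$ for random errors with a fixed marginal law. Write $\bar F(t)=P(|\epsilon_1|>t)$. We use the weak dependence condition
$$
\mathrm{Var}\Big(\sum_{i=1}^nf(\epsilon_i)\Big)\le C_\epsilon\, n\,Ef(\epsilon_1)^2\quad\text{for all bounded measurable } f. \tag{5}
$$
It holds for $m$-dependent sequences. By the Gaussian maximal correlation inequality, it also holds for coordinatewise transforms of a stationary Gaussian sequence with absolutely summable autocorrelations. It implies A2.

**Proposition 1.**

(i) If $\bar F(t)=O(1/t)$ and (5) holds, then $P(\mathcal T_n\le C)\to1$.

(ii) If $\bar F(t)=O(1/t)$ and the errors are strongly mixing with summable coefficients, then $\mathcal T_n=O_P(1)$.

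(iii) If $\bar F(t)\asymp t^{-\nu}$ with $0<\nu<1$ and (5) holds, then $\mathcal T_n\asymp n^{1-\nu}(\log n)^{-\nu}$ with probability tending to one.

By (ii) and Theorem 3(a), the size restriction can be deleted from Theorem 3 of CKM whenever the errors have Cauchy or lighter tails. Heavier tails behave differently.

**Corollary 1** (*Transition at Cauchy tails*). Suppose that A1, A3, B1, C1, C2 and (5) hold, $K=p$ and $\bar F(t)\asymp t^{-\nu}$. Put
$$
d_n=\begin{cases}\log p/n,&\nu\ge1,\\ \log p/(n\log n)^{\nu},&0<\nu<1.\end{cases}
$$
If $\beta_{\min}^2\ge Cd_n$ and $sd_n\le c$, then a suitable $\lambda\asymp nd_n$ gives $\Pi(S=S_0\mid y)\xrightarrow{P}1$. If $\nu<1$ and $\beta_{\min}^2\le cd_n$, then $\Pi(S=S_0\mid y)\xrightarrow{P}0$ for *every* sequence $\lambda>0$.

For example, take $\nu=1/2$, $\log p=n^{3/4}$ and one non-zero coefficient, equal to $1$. The capped posterior selects it. The uncapped posterior fails to select the true model for every inclusion probability below $1/2$.

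### 3.4 Consistency with a prior on $\alpha$

**Theorem 4** (*Learned loss parameter*). Let $p\ge n$, and let $\alpha$ have the truncated gamma prior of Section 2.1. Then Theorems 2 and 3, and hence Corollary 1, hold for the marginal posterior of $(S,\beta)$. The bounds on $\alpha$ in A3 and C2 are dropped, and $v$ and $\alpha$ are replaced by $1$ in the conditions on $\lambda$. The constants may also depend on the gamma parameters.

The proof shows that, whatever the errors, the posterior on small models concentrates on values of $\alpha$ for which $v$ is bounded.

*Remark.* We compare these results with the closest work outside CKM.

- Lee, Chae and Lin (2021) prove selection consistency for independent errors with stretched exponential tails, at signal strength $\sqrt{s\log p/n}$.
- Lee, Chae and Martin (2024) treat generalized linear models with a capped prior and $s^3\log p=o(n)$; see also Li and Lu (2026).
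- The quantile regression result in arXiv:2612.40790 assumes $s^2\log p=o(n)$.
- Atchadé and Bhattacharyya (2018) give general results for spike-and-slab quasi-posteriors. Hadj-Amar and Jewson (2026) study quasi-Bayes factors of fixed models under correctly specified means and variances.
- Assumption A2 and the idea behind our curvature bound (Lemma 2) come from d'Orsi et al. (2021a, 2021b). They bound the error of point estimators, and they allow $\eta\to0$, which we do not.

We know of no earlier counterpart of Theorem 3.

## 4 Concluding Remarks

With a cap of order $n/(\theta\log p)$, the SPH posterior selects variables at the optimal signal strength, however large most of the errors are. Without a cap, its behavior is governed by $\mathcal T_n$, and power tails heavier than Cauchy cost a power of $n$. Samplers meant for severely contaminated data should therefore enforce a cap.

Our thresholds are sharp in order, and we have not determined their constants. The analysis does not cover the limit $\alpha\to0$, where the loss is no longer smooth, or a prior on an additional scale parameter.

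---

# Supplement

Throughout, $n$ is large and unnumbered constants may change from line to line.

## S.1 Technical preliminaries

We use three standard facts.

**(F1)** The unit sphere of $\mathbb R^k$ has a $\zeta$-net with at most $(1+2/\zeta)^k$ points. For $\zeta\le1/2$, the norm of a linear map is at most twice its maximum on the net.

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F3)** Let $\mu\propto e^{-W}$ and $\mu'\propto e^{-W'}$ be probability measures, with $W,W'$ continuously differentiable and $\sigma$-strongly convex. Each coordinate has variance at most $1/\sigma$, and the quadratic Wasserstein distance satisfies
$$
\mathcal W_2(\mu,\mu')\le\sigma^{-1}\big(E_\mu\|\nabla W-\nabla W'\|^2\big)^{1/2}.
$$
These follow from the logarithmic Sobolev and transport inequalities for strongly log-concave measures (Bakry and Émery, 1985; Otto and Villani, 2000; Bobkov and Ledoux, 2000).

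Let $M=(1+\alpha_0^{-2})^{1/2}$ and $\Lambda=(1+\alpha^2)^{1/2}\le M\alpha$. Direct calculation gives $v\le3\alpha^2/\alpha_0^2$ and
$$
(1+t^2/\alpha^2)^{-3/2}\le\ell_\alpha''(t)\le M,\quad
\Lambda(|t|-\alpha)\le\ell_\alpha(t)\le\Lambda|t|,\quad
\ell_\alpha(t)\ge\tfrac13\min(t^2,\alpha|t|). \tag{S.1}
$$
Write $u=\beta-\beta_0$, $\varphi(r)=r\min(r,\alpha)$, and
$$
L(u)=\sum_i\{\ell_\alpha(\epsilon_i-x_i^Tu)-\ell_\alpha(\epsilon_i)\},\qquad
V(u)=L(u)+\rho\beta_0^Tu+\tfrac\rho2\|u\|^2 .
$$
With $C_1=4/\kappa$ and $c_1=\kappa\eta/4$, let $\mathcal G_k$ be the set of matrices $X$ such that
$$
\|Xu\|\le C_1\sqrt n\|u\|\quad\text{and}\quad\sum_{i\in I}|x_i^Tu|\ge c_1n\|u\|\qquad\text{for all $k$-sparse } u .
$$
Note that $\mathcal G_k=-\mathcal G_k$ and $\kappa\le1$.

**Lemma 1.** There is $c_0\in(0,1)$ such that $P(X\notin\mathcal G_k)\le2e^{-c_0n/\theta}$ whenever $1\le k\le p$ and $\theta k\log(ep/k)\le c_0n$.

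*Proof.* Fix a unit vector $u$. As a function of $X$, $\|Xu\|$ is 1-Lipschitz with mean at most $\sqrt n/\kappa$. The sum $\sum_I|x_i^Tu|$ is $\sqrt n$-Lipschitz with mean at least $\kappa\eta n$. By A1, the bounds $\|Xu\|\le2\sqrt n/\kappa$ and $\sum_I|x_i^Tu|\ge\kappa\eta n/2$ hold except with probability $2e^{-\kappa^2\eta^2n/(8\theta)}$.

Take $\zeta=\kappa^2\eta/16$ and a $\zeta$-net of the unit sphere in each $k$-dimensional coordinate subspace. There are at most $\{3ep/(k\zeta)\}^k$ points in all, so a union bound applies when $c_0$ is small. Then (F1) gives the upper bound in $\mathcal G_k$. The lower bound follows from $\kappa\eta n/2-\zeta C_1n=c_1n$. □

**Lemma 2.** There is $c_2\in(0,1)$ with the following property. If $X\in\mathcal G_k$ and $|U|\le k$, the Hessian of $L$ on $\mathbb R^U$ is at most $MC_1^2n$ everywhere and at least $c_2n$ on $\{\|u\|\le2\alpha\}$. Consequently
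$$
V(u)\ge\nabla V(0)^Tu+\tfrac12c_2n\,\varphi(\|u\|),\qquad u\in\mathbb R^U. \tag{S.2}
$$

*Proof.* The upper bound follows from (S.1). Let $\|u\|\le2\alpha$, $R=4C_1^2/c_1$ and $B=\{i:|x_i^Tu|>R\alpha\}$. Then $|B|\le4C_1^2n/R^2$. For a unit vector $\xi\in\mathbb R^U$, Cauchy–Schwarz gives $\sum_B|x_i^T\xi|\le c_1n/2$. Hence $\sum_{I\setminus B}|x_i^T\xi|\ge c_1n/2$ and $\sum_{I\setminus B}(x_i^T\xi)^2\ge c_1^2n/4$. On $I\setminus B$ we have $|\epsilon_i-x_i^Tu|/\alpha\le R+b/\alpha_0$, so (S.1) gives the lower bound.

Taylor's theorem yields (S.2) for $\|u\|\le\alpha$. Convexity along rays extends it to all $u$. □

Finally, $V$ is convex with $V(0)=0$, so $V(u/2)\le V(u)/2$. On a subspace of dimension $k$ this gives $\int e^{-V/2}\le2^k\int e^{-V}$, and therefore
$$
\int_{\{V\ge t\}}e^{-V}\le2^ke^{-t/2}\int e^{-V}. \tag{S.3}
$$

## S.2 Proof of Theorem 1

By Lemma 1, $X\in\mathcal G_p$ with probability tending to one. Each $X_j^T\psi_\alpha(\epsilon)$ is centered and $\sqrt{nv}$-Lipschitz in $X$, so its second moment is at most $4\theta nv$. The norm $\|X^T\psi_\alpha(\epsilon)\|$ is also $\sqrt{nv}$-Lipschitz. It is therefore at most $3\sqrt{\theta nvp}$ with probability at least $1-e^{-p/2}$.

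Take $C=12/c_2$, so that $\|\nabla V(0)\|\le c_2nr_n/4$. For small $c$ we have $r_n\le\alpha$. By (S.2), $V(u)\ge c_2nr_n^2/4\ge36p$ whenever $\|u\|\ge r_n$. Since $V(0)=0$, this locates the mode. The posterior density of $u$ is proportional to $e^{-V}$, so (S.3) bounds the posterior probability by $2^pe^{-18p}$. □

## S.3 Proof of Theorem 2

We will take $c_*\le c_0/4$. Put $\mathcal G=\mathcal G_{k_0}$ with $k_0=\min(p,\lfloor2K_*\rfloor)$. Since $K_*\ge1$, we have $n/\theta\to\infty$, and Lemma 1 gives $P(X\in\mathcal G)\to1$.

Normalize $w_s=1$ and let $a=(\rho/2\pi)^{1/2}$. The posterior is proportional to the measure $N$ with density $w_{|S|}a^{|S|}e^{-V(\beta-\beta_0)}$ on each permitted $\mathbb R^S$. Thus
$$
N(S)=w_{|S|}a^{|S|}Z_S,\qquad Z_S=\int_{\mathbb R^S}e^{-V(\beta-\beta_0)}\,d\beta .
$$
With $J=S\setminus S_0$ and $D=S_0\setminus S$, condition (3) gives
$$
w_{|S|}\le e^{2\lambda s-\lambda|S|},\qquad w_{|S|}\le e^{2\lambda|D|-\lambda|J|}. \tag{S.4}
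$$

The function $V$ has curvature of order $n$ only near the origin, so we modify it. Let
$$
\tilde V(u)=V(u)+n(\|u\|-\alpha)_+^2,
$$
and define $\tilde Z_S\le Z_S$ by using $\tilde V$ in place of $V$. The added term is convex, has a $2n$-Lipschitz gradient, and has Hessian at least $n$ on $\{\|u\|\ge2\alpha\}$. Put $C_2=MC_1^2+3$. By Lemma 2, for $X\in\mathcal G$ and $|U|\le k_0$,
$$
\tilde V\text{ is }c_2n\text{-strongly convex on }\mathbb R^U,\text{ with }C_2n\text{-Lipschitz gradient.} \tag{S.5}
$$
The quadratic upper bound at $u=0$ gives
$$
N(S_0)\ge\{\rho/(C_2n)\}^{s/2}\ge n^{-s}. \tag{S.6}
$$

Let $\mu\propto e^{-\tilde V}$ be the probability measure on $\mathbb R^{S_0}$. Put $\bar u=E_\mu u$, and for $j\notin S_0$ put
$$
g_j=E_\mu\partial_j\tilde V(u)=-E_\mu X_j^T\psi_\alpha(\epsilon-Xu).
$$
Define
$$
Q_\alpha=\max\Big\{\|X^T\psi_\alpha(\epsilon)\|_\infty,\ n\|\bar u\|_\infty,\ \max_{j\notin S_0}|g_j|\Big\}.
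$$
The next lemma is the key step, because its bound does not involve $s$. Lipschitz dependence on a Gaussian design has been used for $M$-estimators, for example by Bellec (2023). Here we apply it to posterior expectations and use symmetry to center them.

**Lemma 3.** There is a constant $C_3$, not depending on $c_*$, such that $\Gamma=C_3\sqrt{\theta nv\log p}$ satisfies
$$P(X\in\mathcal G,\ Q_\alpha>\Gamma/2)\le4p^{-3}.$$

*Proof.* Let $W_X(u)=\tilde V(u)-\rho\beta_0^Tu$ on $\mathbb R^{S_0}$, and let $\mu_X\propto e^{-W_X}$. Put
$$
f_j(X,u)=\begin{cases}nu_j,&j\in S_0,\\-X_j^T\psi_\alpha(\epsilon-Xu),&j\notin S_0,\end{cases}
\qquad F_j(X)=E_{\mu_X}f_j(X,u).
$$
For $X\in\mathcal G$, the function $f_j(X,\cdot)$ is $C_2n$-Lipschitz. By (F3),
$$
|E_\mu f_j(X,u)-F_j(X)|\le C_2\rho\|\beta_0\|/c_2\le C\sqrt n. \tag{S.7}
$$

*A moment bound.* Integration by parts gives $E_{\mu_X}u^T\nabla W_X(u)=s\le n$. Also $\|\nabla W_X(0)\|\le C_1n\sqrt v$, so strong convexity gives $u^T\nabla W_X(u)\ge c_2n\|u\|^2-C_1n\sqrt v\|u\|$. Hence
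$$
E_{\mu_X}\|u\|^2\le Cv. \tag{S.8}
$$

*The Lipschitz property.* Let $X,X'\in\mathcal G$ and $u\in\mathbb R^{S_0}$. Write $X_U$ for the columns in $U=S_0\cup\{j\}$. Then
$$
\begin{aligned}
\|X_U^T\psi_\alpha(\epsilon-Xu)-X_U'^T\psi_\alpha(\epsilon-X'u)\|
&\le\big\{\|\psi_\alpha(\epsilon-Xu)\|+MC_1\sqrt n\|u\|\big\}\|X-X'\|_F\\
&\le C\sqrt n(\sqrt v+\|u\|)\|X-X'\|_F .
\end{aligned}
$$
This bounds both $\|\nabla W_X(u)-\nabla W_{X'}(u)\|$ and $|f_j(X,u)-f_j(X',u)|$. By (F3) and (S.8),
$$
|F_j(X)-F_j(X')|\le E_{\mu_X}|f_j(X,u)-f_j(X',u)|+C_2n\,\mathcal W_2(\mu_X,\mu_{X'})\le C\sqrt{nv}\,\|X-X'\|_F .
$$

*Centering.* We have $W_{-X}(-u)=W_X(u)$ and $f_j(-X,-u)=-f_j(X,u)$. So $F_j$ is odd on the symmetric set $\mathcal G$. Extend it to a function $\hat F_j$ on all matrices with the same Lipschitz constant. Then $\{\hat F_j(X)-\hat F_j(-X)\}/2$ is an odd extension with that constant. Its mean is zero, because $X$ and $-X$ have the same law. By A1,
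$$
P\big(X\in\mathcal G,\ |F_j(X)|>C\sqrt{\theta nv\log p}\big)\le2p^{-4}.
$$
The same bound holds for the linear function $X_j^T\psi_\alpha(\epsilon)$. A union bound and (S.7) finish the proof. □

We now fix $c_*=\min\{c_0/4,\ c_2^2\alpha_0^2/(384C_3^2)\}$.

**Lemma 4.** Let $X\in\mathcal G$. For $|S|\le K_*$,
$$
\frac{\tilde Z_S}{\tilde Z_{S_0}}\le\Big(\frac{2\pi}{c_2n}\Big)^{|J|/2}\Big(\frac{e^2C_2n}{2\pi}\Big)^{|D|/2}
\exp\Big\{\frac{\|g_J\|^2}{2c_2n}-\frac{c_2n}2\|\beta_{0,D}+\bar u_D\|^2\Big\}. \tag{S.9}
$$
For $j\in S_0$,
$$
\frac{\tilde Z_{S_0\setminus\{j\}}}{\tilde Z_{S_0}}\ge\exp\Big\{-\frac{C_2}{c_2}-\frac{C_2n}2(\beta_{0j}+\bar u_j)^2\Big\}. \tag{S.10}
$$

*Proof.* Write a vector in $\mathbb R^{S\cup S_0}$ as $(u_{S\cap S_0},\xi,\omega)$, with $\xi\in\mathbb R^D$ and $\omega\in\mathbb R^J$. Define
$$
e^{-\Phi(\xi,\omega)}=\tilde Z_{S_0}^{-1}\int e^{-\tilde V(u_{S\cap S_0},\xi,\omega)}\,du_{S\cap S_0}.
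$$
Then $\tilde Z_S/\tilde Z_{S_0}=\int e^{-\Phi(-\beta_{0,D},\omega)}d\omega$, and $e^{-\Phi(\cdot,0)}$ is the density of $u_D$ under $\mu$.

By (S.5) and (F2), $\Phi$ is $c_2n$-strongly convex. By Hölder's inequality an integral of log-convex functions is log-convex, so $C_2n\|\cdot\|^2/2-\Phi$ is convex. Use the resulting quadratic upper bound at the minimizer of $\Phi(\cdot,0)$. Since $e^{-\Phi(\cdot,0)}$ integrates to one, we get
$$\Phi(\cdot,0)\ge-\tfrac{|D|}2\log\tfrac{C_2n}{2\pi}.$$
Integration by parts and differentiation under the integral give
$$
E_\mu\nabla_\xi\Phi(u_D,0)=0,\qquad E_\mu u_D^T\nabla_\xi\Phi(u_D,0)=|D|,\qquad E_\mu\nabla_\omega\Phi(u_D,0)=g_J .
$$
Write the strong convexity inequality at the point $(u_D,0)$ and average it over $\mu$:
$$
\Phi(\xi,\omega)\ge-\tfrac{|D|}2\log\tfrac{C_2n}{2\pi}-|D|+g_J^T\omega+\tfrac{c_2n}2\big(\|\xi-\bar u_D\|^2+\|\omega\|^2\big).
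$$
Setting $\xi=-\beta_{0,D}$ and integrating over $\omega$ proves (S.9).

For (S.10), take $D=\{j\}$ and $J=\emptyset$, and average the quadratic upper bound instead:
$$
\Phi(\xi)\le E_\mu\Phi(u_j)-1+\tfrac{C_2n}2\{(\xi-\bar u_j)^2+\mathrm{Var}_\mu u_j\}.
$$
By (F3), $\mathrm{Var}_\mu u_j\le1/(c_2n)$. The term $E_\mu\Phi(u_j)$ is the differential entropy of $u_j$, so it is at most $\frac12\log\{2\pi e/(c_2n)\}\le0$. □

The rest of the proof is deterministic on the event $\mathcal E_\alpha=\{X\in\mathcal G,\ Q_\alpha\le\Gamma\}$, whose probability tends to one.

Let $|S|=k\le K_*$ and $\beta\in\mathbb R^S$. Then $u$ is $(k+s)$-sparse and $\rho\|\beta_0\|\le\Gamma$. By the choice of $c_*$,
$$
|\nabla V(0)^Tu|\le\gamma_k\|u\|,\qquad\gamma_k=2\Gamma\sqrt{k+s}\le c_2n\alpha/4. \tag{S.11}
$$
Treating $\|u\|\le\alpha$ and $\|u\|>\alpha$ separately in (S.2) gives
$$V(u)\ge c_2n\varphi(\|u\|)/4-\gamma_k^2/(c_2n).$$
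Moreover $a^k\int_{\mathbb R^S}e^{-c_2n\varphi(\|u\|)/8}d\beta\le2$. Indeed, the integrand is at most $e^{-cn\|u_S\|^2}+e^{-c\sqrt n\|u_S\|_1}$, because $k\le n$. Hence, for $0\le r\le\alpha$,
$$
N(S,\ \|u\|\ge r)\le2w_k\exp\Big\{\frac{\gamma_k^2}{c_2n}-\frac{c_2nr^2}8\Big\}. \tag{S.12}
$$
No condition on $\lambda$ has been used so far. Now take $C$ in the theorem so large that $\lambda\ge4\log p$ and $\Gamma^2/n\le c_2\lambda/(16C_2)$.

**Part (a).** We have $\gamma_k^2/(c_2n)\le\lambda(k+s)/4$. There are at most $p^k$ models of size $k$. By (S.4), (S.6) and (S.12),
$$
\Pi(\|u\|\ge r\mid y)\le2n^se^{3\lambda s-c_2nr^2/8}\sum_{k\ge0}(pe^{-3\lambda/4})^k\le4e^{3s\bar\lambda-c_2nr^2/8}.
$$
Take $r^2=32s\bar\lambda/(c_2n)$, which is at most $\alpha_0^2$ for small $c$. The bound becomes $4e^{-s\bar\lambda}\to0$.

**Part (b).** By (a) it suffices to consider $\|u\|\le\alpha$, where $V=\tilde V$. Suppose that $\beta_{\min}^2\ge20\bar\lambda/(c_2n)$. Then $\|\bar u\|_\infty\le\Gamma/n\le\beta_{\min}/2$. Also $\|g_J\|^2/(2c_2n)\le\lambda|J|/2$. By (S.4) and (S.9),
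$$
\begin{aligned}
\Pi(S,\ \|u\|\le\alpha\mid y)&\le w_{|S|}\,a^{|J|-|D|}\,\tilde Z_S/\tilde Z_{S_0}\\
&\le\exp\big\{-\lambda|J|/2+|D|(2\lambda+\log n-c_2n\beta_{\min}^2/8)\big\}\\
&\le e^{-\lambda(|J|+|D|)/2}.
\end{aligned}
$$
At most $p^l$ models have $|J|+|D|=l$. The sum over $S\ne S_0$ is therefore at most $\sum_{l\ge1}p^{-l}\to0$.

**Part (c).** Choose $j\in S_0$ with $|\beta_{0j}|=\beta_{\min}$. For small $c$, (S.10) gives $Z_{S_0\setminus\{j\}}\ge e^{-\lambda/2}\tilde Z_{S_0}$.

By (S.2) and (S.11), $V\ge c_2n\alpha_0^2/4$ on $\{u\in\mathbb R^{S_0}:\|u\|\ge\alpha\}$. Since $s\le K_*=o(n)$, (S.3) gives $Z_{S_0}\le2\tilde Z_{S_0}$. Hence
$$
\Pi(S_0\mid y)\le\frac{N(S_0)}{N(S_0\setminus\{j\})}\le2ae^{-\lambda/2}\to0.\qquad\square
$$

## S.4 Proof of Theorem 3

We may assume that $\epsilon\ne0$ whenever $H$ is used. The function $G$ is concave with $G(0)=0$, so $T/G(T)$ is nondecreasing.

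### S.4.1 Sufficiency

The next lemma limits how unevenly a sparse combination of predictors can be spread over the observations. Its proof uses the familiar small-ball and net argument (see Litvak et al., 2005).

**Lemma 5.** With probability tending to one, for all $K_*<k\le p$ and all $k$-sparse $u$,
$$
\|Xu\|\le C_4\sqrt{nm}\,\|u\|,\qquad n\|Xu\|^2\le e^{Cm}\|Xu\|_1^2,\qquad\text{where } m=\frac{k\log p}n .
$$

*Proof.* Note that $m>c_*/\theta$, a positive constant. For a unit vector $u$, the bound $\|Xu\|\le\sqrt n/\kappa+\sqrt{6\theta k\log p}$ fails with probability at most $p^{-3k}$. A union bound over $1/2$-nets and over $k$ has total $\sum_{k>K_*}(5/p^2)^k\to0$. This proves the first claim, and we may assume $C_4\sqrt m\ge1$.

Fix a unit vector $u$ and let $z=Xu$. If $\|z\|_1\le\zeta n$, then $\|z_B\|^2\le4\zeta^2n$ for some set $B$ of size $\lceil n/2\rceil$. For fixed $B$, the covariance matrix of the Gaussian vector $z_B$ has trace at least $\kappa^2|B|$ and norm at most $\theta$. So at least $c_3n$ of its eigenvalues are at least $\kappa^2/2$, where $c_3=\kappa^2/(4\theta)$. Hence
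$$
P(\|z\|_1\le\zeta n)\le2^ne^{2n}\max_BEe^{-\|z_B\|^2/(2\zeta^2)}\le2^ne^{2n}\Big(1+\frac{\kappa^2}{2\zeta^2}\Big)^{-c_3n/2}\le C^n\zeta^{c_3n}.
$$

Let $k\le c_3n/2$ and $\zeta=e^{-Rm}$, and use nets of mesh $\zeta/(2C_4\sqrt m)$. For a large constant $R$, the probability that $\|Xu\|_1\le\zeta n$ at some net point is at most
$$
p^k(6C_4\sqrt m/\zeta)^kC^n\zeta^{c_3n}\le e^{Cnm-Rc_3nm/2}\le p^{-k}.
$$
These probabilities sum to $o(1)$. Otherwise the first claim gives $\|Xu\|_1\ge\zeta n\|u\|/2$ for all $k$-sparse $u$, and the second claim follows.

If $c_3n/2<k\le p$, then $m\ge c\log n$. The second claim then follows from $\|z\|\le\|z\|_1$. □

**Part (a).** Work on the event of Lemma 5, with $X\in\mathcal G$. Let $\beta\in\mathbb R^S$ with $|S|=k>K_*$. Then $u$ is $\min(2k,p)$-sparse. After enlarging the constants, Lemma 5 applies to $z=Xu$ with $m=k\log p/n$.

Put $\Delta=\|\epsilon\|_1-\|\epsilon-z\|_1$. By (S.1), $-L(u)\le\Lambda\Delta+\Lambda\alpha n$. For every $T>0$,
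$$
|\epsilon_i|-|\epsilon_i-z_i|\le2\min(|\epsilon_i|,|z_i|)-|z_i|,\qquad
\min(|\epsilon_i|,|z_i|)\le\min(|\epsilon_i|,T)+\frac{z_i^2}{4T}.
$$
Summing over $i$ gives
$$
\Delta\le2nG(T)+\frac{\|z\|^2}{2T}-\|z\|_1. \tag{S.13}
$$

Suppose that $\Delta>0$, and let $T_1=\|z\|^2/\|z\|_1$. Taking $T=T_1$ in (S.13) shows that $\|z\|_1<4nG(T_1)$. So, for all $T\le T_1$,
$$
\frac T{G(T)}\le\frac{T_1}{G(T_1)}\le\frac{4n\|z\|^2}{\|z\|_1^2}\le4e^{Cm}.
$$
Now take $T=\min(T_1,\,4C_4^2\Lambda nm/\rho)$. Then $H(T)\le C\alpha m$, so $G(T)\le C\alpha m\mathcal T_n$. Whichever term attains the minimum, $\Lambda\{\|z\|^2/(2T)-\|z\|_1\}\le\rho\|u\|^2/8$. Thus
$$
\Lambda\Delta\le C\alpha^2\mathcal T_n\,k\log p+\rho\|u\|^2/8,
$$
and this is trivially true when $\Delta\le0$.

We have $V(u)=L(u)+\rho(\|\beta\|^2-\|\beta_0\|^2)/2$, $\|u\|^2\le2\|\beta\|^2+2n$ and $n\le Ck\log p$. It follows that
$$
-V(u)\le C\alpha^2(1+\mathcal T_n)k\log p-\rho\|\beta\|^2/4 .
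$$
Also $a^k\int_{\mathbb R^S}e^{-\rho\|\beta\|^2/4}d\beta=2^{k/2}$. By (S.4), (S.6) and the condition on $\lambda$,
$$
\Pi(|S|>K_*\mid y)\le e^{2s\bar\lambda}\sum_{k>K_*}e^{-\lambda k/2}\le2e^{2n-\lambda K_*/2}. \tag{S.14}
$$
For any prescribed $R$, this is at most $e^{-Rn}$ once $C$ is large enough. Conditionally on $|S|\le K_*$, the posterior is the one with cap $K_*$. Theorem 2 gives the remaining claims. □

### S.4.2 Necessity

We construct a model that fits the truncated errors with small coefficients. The construction is matching pursuit (Mallat and Zhang, 1993) with a fresh block of columns at each step, as in Venkataramanan et al. (2014). We limit the step size to control the cost under the slab.

**Lemma 6.** Assume C2. There is $c_4>0$ such that the following holds for any non-random $z\in\mathbb R^n$ and any positive integers $k=O(n)$. With probability tending to one, there is a $k$-sparse $u^*$ that vanishes on $S_0$ and satisfies
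$$
\|z-Xu^*\|\le\|z\|e^{-c_4k\log p/n},\qquad\|u^*\|^2\le\frac{\|z\|^2}{c_4k\log p}.
$$

*Proof.* Represent $X$ as $\sqrt{\kappa_3}\,\Xi+X'$, where $\Xi$ has independent standard normal entries and is independent of $X'$. Put $\delta'=\delta/(3+3\delta)$ and $\sigma^2=\kappa_3\delta'\log p$. Choose $k$ disjoint blocks of at least $p^{2\delta'}$ columns outside $S_0$. This is possible because $p/n\ge p^{3\delta'}$.

Start from $r_0=z$, and let $h=4\|z\|/(k\sigma)$. At step $t$, select the column $j$ in block $t$ that maximizes $|X_j^Tr_{t-1}|$. Set
$$
u_j^*=\mathrm{sign}(X_j^Tr_{t-1})\min\Big\{h,\frac{\sigma\|r_{t-1}\|}{C_1^2n}\Big\},\qquad r_t=r_{t-1}-u_j^*X_j .
$$
Stop if the residual vanishes.

Given $X'$ and the earlier blocks, the variables $X_j^Tr_{t-1}/\|r_{t-1}\|$ in block $t$ are independent Gaussians with variance $\kappa_3$. Whatever its mean, each exceeds $\sigma$ in absolute value with probability at least $P\{\mathcal N(0,1)>\sqrt{\delta'\log p}\}\ge p^{-\delta'}$. So, except with probability $k\exp(-p^{\delta'})\to0$, every selected column satisfies $|X_j^Tr_{t-1}|\ge\sigma\|r_{t-1}\|$.

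On $\mathcal G$ we have $\|X_j\|^2\le C_1^2n$. Therefore $\|r_t\|^2\le\|r_{t-1}\|^2-\sigma|u_j^*|\,\|r_{t-1}\|$, and
$$
\|r_t\|\le\|r_{t-1}\|-\sigma|u_j^*|/2 .
$$
Summing gives $\|u^*\|_1\le2\|z\|/\sigma$. Hence $\|u^*\|^2\le h\|u^*\|_1\le8\|z\|^2/(k\sigma^2)$, and at most $k/2$ steps have size $h$. Each of the other steps multiplies the residual norm by at most $1-\sigma^2/(2C_1^2n)$. □

**Parts (b) and (c).** Put $A=1+\lambda/\log p$ and work on $\mathcal E_\alpha$. Use (S.4), (S.11) and (S.12) with $r=0$. Since $s\le K_*$ and $\alpha\le\bar\alpha$,
$$
N(|S|\le K_*)\le4p^{K_*}e^{2\lambda K_*+Cn}\le e^{CnA}. \tag{S.15}
$$

Fix any $T$ with $H(T)\le2\log(en)$, and write $G=G(T)$ and $H=H(T)$. Let $z_i=\mathrm{sign}(\epsilon_i)\min(|\epsilon_i|,T)$. Then
$$\|\epsilon\|_1-\|\epsilon-z\|_1=nG,\qquad \|z\|^2\le nTG.$$
For a large constant $R$, let $k=\lceil RnH/\log p\rceil$. Since $K_*\ge1$ forces $\log p\le n$, we have $k\le2RnH/\log p=O(n)$.

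Apply Lemma 6. The definition of $H$ gives $T/G\le e^H$ and $T\le nH$. So, for $R$ large,
$$
\|z-Xu^*\|_1\le nG\,e^{H/2-c_4RH}\le\frac{nG}4,\qquad
\frac\rho2\|u^*\|^2\le\frac{\rho nG}{2c_4R}\le\frac{nG}4 .
$$
Since $\Lambda\ge1$ and $\beta_0^Tu^*=0$, (S.1) gives $V(u^*)\le-nG/2+Cn$.

Let $S^*=S_0\cup\mathrm{supp}(u^*)$, and suppose that the cap permits this model. On $\mathbb R^{S^*}$ the Hessian of $V$ is at most $MC_1^2n|S^*|+\rho\le n^3$. The quadratic upper bound at $u^*$ gives
$$
N(S^*)\ge e^{-2\lambda k}(\rho/n^3)^{|S^*|/2}e^{-V(u^*)}\ge\exp(nG/2-CnHA).
$$
Together with (S.15), this yields
$$
\Pi(|S|\le K_*\mid y)\le\exp\Big\{-nH\Big(\frac G{2H}-CA\Big)\Big\}. \tag{S.16}
$$

It remains to choose $T$. Let $T_0=n\log(en)$. We claim that
$$
\mathcal T_n\ge2\ \Longrightarrow\ \text{some }T\le T_0\text{ has }H(T)\le2\log(en)\text{ and }G(T)/H(T)\ge\mathcal T_n/4. \tag{S.17}
$$
Pick $T'$ with $G(T')/H(T')\ge\mathcal T_n/2\ge1$, and put $T=\min(T',T_0)$. Then $T/G(T)\le T'/G(T')\le n$, so $H(T)\le2\log(en)=2T_0/n$. If $T'>T_0$, concavity gives
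$$
\frac{G(T_0)}{H(T_0)}\ge\frac{nG(T')}{2T'}\ge\frac{G(T')}{2H(T')}.
$$
This proves (S.17).

In (b), the hypothesis reads $1\le A\le c\mathcal T_n$. For small $c$, (S.16) and (S.17) give
$$\Pi(|S|\le K_*\mid y)\le e^{-n\mathcal T_n/16}\le e^{-n/(16c)}.$$

In (c), take $T=n$. Then $G\ge\eta'n$, $H\le2+\log(1/\eta')$ and $|S^*|\le Cn/\log p\le K$. Since $A\le1+cn$, the right side of (S.16) is at most $e^{-\eta'n^2/4}$ for small $c$. □

## S.5 Proofs of Proposition 1 and Corollary 1

By (S.17), $\mathcal T_n\le\max\{2,\ 4\sup_{T\le T_0}G/H\}$. Also $G/H\le1$ for $T\le1$, so only $T\in[1,T_0]$ matters. Since $G(T)\le G(2T)\le2G(T)$, it is enough to bound $G$ on a grid with ratio $2$.

If $G(T)\le R\log(eT)$ on $[1,T_0]$, then
$$H(T)\ge\max\Big\{1,\log\frac{eT}{R\log(eT)}\Big\}\ge c_R\log(eT).$$
In that case $\mathcal T_n$ is bounded by a constant depending only on $R$.

(i) Here $EG(T)\le C\log(eT)$ and $\mathrm{Var}\,G(T)\le CT/n$. Use the grid $T=2^{-j}T_0\ge1$. By Chebyshev's inequality, the probability that $G(T)>EG(T)+\log(eT)$ somewhere on the grid is at most
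$$\sum_T\frac{CT}{n\log^2(eT)}=O\Big(\frac1{\log n}\Big).$$

(ii) The covariance inequality for bounded strongly mixing variables gives $\mathrm{Var}\,G(T)\le CT^2/n$. The argument of (i) then applies on the grid $2^{-j}\sqrt n\ge1$, with failure probability $O(1/\log^2n)$. For $\sqrt n\le T\le T_0$, Markov's inequality gives $G(T)\le G(T_0)=O_P(\log n)$. So we may take $R=O_P(1)$.

(iii) Here $EG(T)\asymp T^{1-\nu}$ and $\mathrm{Var}\,G(T)\le CT^{2-\nu}/n$. The probability that $|G-EG|>EG/2$ somewhere on the grid of (i) is $O(T_0^\nu/n)\to0$. Otherwise $G(T)\asymp T^{1-\nu}$ on $[1,T_0]$. On that interval $T/n\le\log(eT)$, so $H(T)\asymp\log(eT)$. Therefore
$$\mathcal T_n\asymp T_0^{1-\nu}/\log n\asymp n^{1-\nu}(\log n)^{-\nu}.\qquad\square$$

For Corollary 1, Proposition 1 gives $(1+\mathcal T_n)\log p\asymp nd_n$ with probability tending to one. The positive claim is then Theorem 3(a), since $\log n\le\log p$.

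For the negative claim, note that $\mathcal T_n\to\infty$, and fix a small constant $c'$. Along those $n$ with $\lambda\le c'nd_n$, apply Theorem 3(b). Along the others, $\lambda/\log p\to\infty$ and $\beta_{\min}^2\le(c/c')\lambda/n$. Theorem 2(c) applies to them when $c$ is small. □

## S.6 Proof of Theorem 4

Let $\varpi$ be the prior of $\alpha$, let $\Pi_\alpha$ be the posterior for fixed $\alpha$, and let $r=y-X\beta$.

**Step 1: comparison with bounded $\alpha$.** Choose $\alpha_1$ with $\varpi([\alpha_0,\alpha_1])\ge1/2$. Put $\Lambda_1=(1+\alpha_1^2)^{1/2}$ and $\alpha_2=6\Lambda_1$. For $\alpha'\le\alpha_1$ and $\alpha>\alpha_2$, (S.1) gives
$$
\ell_{\alpha'}(t)\le\Lambda_1|t|\le\tfrac12\ell_\alpha(t)+\tfrac32\Lambda_1^2 .
$$
By (S.1) again, $\int e^{-\ell_\alpha}$ is bounded above and below uniformly in $\alpha\ge\alpha_0$. Hence, for $\alpha>\alpha_2$ and every $\beta$,
$$
\prod_if_\alpha(r_i)\le\exp\Big\{C_5n-\tfrac12\sum_i\ell_\alpha(r_i)\Big\}\int_{\alpha_0}^{\alpha_2}\prod_if_{\alpha'}(r_i)\,\varpi(d\alpha').
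$$
This has three consequences. For any event $E$ concerning $(S,\beta)$,
$$
\Pi(E\mid y)\le(1+e^{C_5n})\sup_{\alpha_0\le\alpha\le\alpha_2}\Pi_\alpha(E\mid y). \tag{S.18}
$$
Moreover,
$$
\Pi(\alpha>n\mid y)\le e^{C_5n}\varpi(\alpha>n)\to0,\qquad
\Pi\Big(\alpha>\alpha_2,\ \sum_i\ell_\alpha(r_i)>2(C_5+1)n\ \Big|\ y\Big)\le e^{-n}. \tag{S.19}
$$

**Step 2: $v$ is bounded.** Suppose that $X\in\mathcal G$, $|S|\le K_*$ and $\sum_i\ell_\alpha(r_i)\le Cn$. By (S.1), $\|r\|_1\le Cn$. Hence $c_1n\|u\|\le\sum_I|\epsilon_i-r_i|\le Cn$.

A nonnegative function with an $M$-Lipschitz derivative satisfies $\psi_\alpha^2\le2M\ell_\alpha$. Therefore
$$
\|\psi_\alpha(\epsilon)\|\le\|\psi_\alpha(r)\|+M\|Xu\|\le C\sqrt n .
$$
For a large constant $\bar v\ge2+\alpha_2^2$, let $\mathcal A=\{\alpha\in[\alpha_0,n]:v(\alpha)\le\bar v\}$. This set is non-random and contains $[\alpha_0,\alpha_2]$. By (S.19), uniformly over $X\in\mathcal G$,
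$$
\Pi(\alpha\notin\mathcal A,\ |S|\le K_*\mid y)\to0. \tag{S.20}
$$

**Step 3: uniformity in $\alpha$.** Choose at most $n^2$ points of $\mathcal A$ such that each $\alpha\in\mathcal A$ has a chosen point $\alpha'$ with $|\log(\alpha/\alpha')|\le1/n$. Since $p\ge n$, Lemma 3 shows that $Q_{\alpha'}\le\Gamma(\alpha')/2$ at all chosen points, with probability tending to one. For $t\ne0$,
$$
\Big|\frac{\partial\log|\psi_\alpha(t)|}{\partial\log\alpha}\Big|=\Big|\frac{\alpha^2}{1+\alpha^2}-\frac{\alpha^2}{\alpha^2+t^2}\Big|\le1 .
$$
So $|\psi_\alpha-\psi_{\alpha'}|\le2|\psi_{\alpha'}|/n$. The gradient of $n(\|u\|-\alpha)_+^2$ changes by at most $4\|u\|$ when $\alpha'$ is replaced by $\alpha$.

On $\mathcal G$, the functions $\nabla W_X$ and $f_j$ in the proof of Lemma 3 therefore change by at most $C(1+\|u\|)$. Also $X_j^T\psi_\alpha(\epsilon)$ changes by at most $C$. By (F3), (S.7) and (S.8), $|Q_\alpha-Q_{\alpha'}|\le C\sqrt n$. Since $\Gamma(\alpha')/\Gamma(\alpha)\to1$ and $\sqrt n=o(\Gamma)$, the events $\mathcal E_\alpha$, $\alpha\in\mathcal A$, hold simultaneously with probability tending to one.

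**Step 4: conclusion.** The bounds in the proof of Theorem 2 are uniform over $\mathcal A$ once $\lambda\ge C\theta\bar v\log p$. Each event shown there to be negligible is contained in $\{|S|\le K_*\}$. The posterior is a mixture of the $\Pi_\alpha$, so (S.20) transfers Theorem 2.

The events in Lemmas 5 and 6 do not involve $\alpha$. So (S.14) and (S.16) hold uniformly over $[\alpha_0,\alpha_2]$. With $C$ large and $c$ small, each of the resulting bounds is at most $e^{-(C_5+1)n}$. Then (S.18) transfers Theorem 3. □
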